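# The Sample Complexity of Nested Stochastic Optimization with and without Lipschitz Continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghadimi, Ruszczyński, and Wang showed that $\mathcal O(\varepsilon^{-2})$ samples suffice to bring a squared stationarity measure below $\varepsilon$ for a composition of two smooth Lipschitz functions. For a single function they also removed Lipschitz continuity, keeping only a Lipschitz gradient and bounded variance. We prove that this cannot be done for two functions. We allow arbitrary dimensions and unbounded feasible sets, bound the initial gap and the initial derivatives, and ask for success with constant probability. The optimal sample complexity is then $\Theta(\varepsilon^{-7/2})$ if only the inner function is Lipschitz, $\Theta(\varepsilon^{-4})$ if only the outer one is, and $\Theta(\varepsilon^{-5})$ if neither is. For $D$ levels, none of them assumed Lipschitz, the exponent is $3\cdot2^{D-1}-1$. These are cases of one formula, sharp up to factors depending on $D$, which covers every noise level and all Lipschitz constants in $[1,\infty]$. We also show that methods which see derivatives only through sampled chain-rule products, as theirs does, can miss the optimum by a polynomial factor when the noise may depend on earlier queries.

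## 1 Introduction

This paper concerns the problem

$$
\min_{x\in X}\ \big\{F(x)=g_D\circ\cdots\circ g_1(x)\big\}.\tag{1}
$$

The set $X\subseteq\mathbb R^n$ is closed and convex. The *levels* $g_j:\mathbb R^{n_{j-1}}\to\mathbb R^{n_j}$, with $n_0=n$ and $n_D=1$, have Lipschitz derivatives and need not be convex. Their values and Jacobians are observed with noise. When $D=2$ we write $g=g_1$ and $f=g_2$. Following Ghadimi, Ruszczyński, and Wang [8], we judge a point $x\in X$ and a gradient estimate $z$ by

$$
V(x,z)=\|\Pi_X(x-z)-x\|^2+\|z-\nabla F(x)\|^2 .
$$

The Nested Averaged Stochastic Approximation (NASA) method of [8] reaches $\mathbb E[V]\le\varepsilon$ for $D=2$ with $\mathcal O(\varepsilon^{-2})$ samples. Its analysis requires $f$ and $g$ themselves to be Lipschitz, and their derivative samples to have bounded second moments. For a single level, Section 4 of [8] obtains the same rate from a Lipschitz gradient and bounded variance alone. We ask whether this relaxation extends to nested problems. Two examples show why one would want it to.

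**Example 1** (*Residuals and factorizations*). The policy evaluation problem in [8] has a squared norm as its outer function. The matrix estimation problem there has a bilinear inner function and is posed on a bounded set. Both functions have Lipschitz derivatives, but neither is globally Lipschitz. □

**Example 2** (*Products of means*). A covariance $\mathbb E[YZ]-\mathbb E[Y]\,\mathbb E[Z]$ of decision-dependent random variables involves the outer function $f(u)=u_1u_2$. Its gradient is Lipschitz and unbounded. □

Sample complexity bounds for nested problems were developed by Wang, Fang, and Liu [14]. After [8], rates whose exponent does not depend on the number of levels were obtained in [3, 5, 13] and, under additional regularity of the samples, in [10, 15]. These analyses assume bounded derivatives of the levels, or bounded domains. See [11] for recent momentum methods and [16] for convex problems. The work [12] relaxes a different hypothesis, the Lipschitz continuity of the gradients.

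The lower bounds closest to ours are the single-level bounds $\Omega(\varepsilon^{-1})$ for exact gradients [4] and $\Omega(\varepsilon^{-2})$ for noisy ones [1]. They show that the exponent of NASA is optimal under its own assumptions, but they do not distinguish one level from several.

We obtain four results. First, we determine the complexity of (1). Let $K_j\in[1,\infty]$ be a Lipschitz constant of $g_j$, where $K_j=\infty$ means that none is assumed, and let $\sigma^2$ bound the variances. Let the smoothness constants, the initial gap, and the norms of the initial Jacobians be at most one. For $\delta\in(0,1]$ define, recursively in $j$,

$$
P_j=\prod_{i<j}\kappa_i,\qquad \kappa_j=\min\Big\{K_j,\frac{P_j}{\delta}\Big\},\tag{2}
$$

and then

$$
Q_j=\prod_{i>j}\kappa_i,\qquad L=\max_{1\le j\le D}P_j^2Q_j,\qquad M=\max_{1\le j\le D}P_j^4Q_j^3 .\tag{3}
$$

For small $\varepsilon$ and $\delta=\sqrt\varepsilon$, the number of samples needed to obtain $V\le\varepsilon$ with probability $2/3$, in the worst case over dimensions and feasible sets, is

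$$
\Theta\Big(\frac L\varepsilon+\frac{\sigma^2M}{\varepsilon^2}\Big).\tag{4}
$$

The constants depend only on $D$. The lower bound holds for all randomized methods, with $X=\mathbb R^n$.

Secondly, formula (4) answers our question negatively. For $D=2$ it gives the following orders.

| Assumed 1-Lipschitz | Exact oracle | Noisy oracle, $\sigma=1$ |
|---|---|---|
| $f$ and $g$ | $\varepsilon^{-1}$ | $\varepsilon^{-2}$ |
| only $g$ | $\varepsilon^{-3/2}$ | $\varepsilon^{-7/2}$ |
| only $f$ | $\varepsilon^{-2}$ | $\varepsilon^{-4}$ |
| neither | $\varepsilon^{-2}$ | $\varepsilon^{-5}$ |

For general $D$, the exponent grows exponentially with the number of levels that are not Lipschitz.

Thirdly, the exponents $7/2$ and $5$ already occur for the known outer function $f(u)=u_1u_2$.

Finally, NASA can be improved even when both functions are Lipschitz. For finite $K_1,K_2$, unit noise, and small $\varepsilon$, the optimal order is $(K_1^4+K_2^3)\varepsilon^{-2}$. For methods that see derivative samples only through their chain-rule product, as NASA does, it is $(K_1^4+K_1^2K_2^2+K_2^3)\varepsilon^{-2}$. This last lower bound uses Jacobian noise whose law depends on the outer query point, which the oracle model of [8] permits.

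**Notation.** Vectors carry the Euclidean norm and matrices the operator norm. The Jacobian of $g_j$ is $\nabla g_j$, and $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$. The symbols $\lesssim$, $\asymp$, and $C$ involve constants that depend only on $D$. In the statements of theorems, propositions, and corollaries, (2) and (3) are evaluated at $\delta=\sqrt\varepsilon$.

## 2 The Model and the Hard Functions

Fix a starting point $x^0\in X$. Put $\bar u_0(x)=x$ and $\bar u_j(x)=g_j(\bar u_{j-1}(x))$.

**Assumption 1.** We have $F(x^0)-\inf_XF\le1$. For each $j$, the map $\nabla g_j$ is 1-Lipschitz, and

$$
\|\nabla g_j(\bar u_{j-1}(x^0))\|\le1,\qquad \sup_u\|\nabla g_j(u)\|\le K_j .
$$

**Assumption 2.** An oracle call specifies a level $j$ and any point $u\in\mathbb R^{n_{j-1}}$. It returns a pair $(G,J)$ which, conditionally on the past, satisfies

$$
\mathbb E G=g_j(u),\quad \mathbb E J=\nabla g_j(u),\quad \mathbb E\|G-g_j(u)\|^2\le\sigma^2,\quad \mathbb E\|J-\nabla g_j(u)\|^2\le\sigma^2 .
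$$

As in [8], individual samples need have no regularity in $u$. A method may be randomized, and it knows $X$, $x^0$, the dimensions, and all parameters. Let $\mathcal N(\varepsilon)$ be the least number of calls with which some method achieves $\mathbb P[V\le\varepsilon]\ge2/3$ for every problem and oracle satisfying these assumptions. A guarantee $\mathbb E[V]\le\varepsilon/3$ implies this property, so our lower bounds also apply to the criterion of [8].

Definition (2) gives $\kappa_j\ge1$, and hence $L^2\le M$. Induction on $j$ also gives

$$
\kappa_j(\delta)\le\kappa_j(\delta/t)\le t^{2^{j-1}}\kappa_j(\delta)\qquad(t\ge1).\tag{5}
$$

Thus a constant factor in $\delta$ changes all quantities in (2) and (3) by constant factors.

Throughout, $\theta:\mathbb R\to[0,1]$ is a fixed smooth nondecreasing function, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$.

Our first lemma provides a hard single-level function whose unknown part lies far from the origin. The chain is a variant of the one in [4], and the random hiding of its next link comes from [1]. To our recollection, a long gentle slope leading to the hard region is also used in [7], for single-level problems with distance-dependent variance.

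**Lemma 1.** *Let $\delta\in(0,1]$, $\Lambda\ge1$, and $S\ge0$. There exist a dimension $n$, a smooth function $\psi\ge0$ on $\mathbb R^n$, a random smooth function $H$ on $\mathbb R^n$, and an oracle for $H$ with the following properties.*

**(a)** *Everywhere,*

$$
\|\nabla\psi\|+\|\nabla^2\psi\|+|H|\lesssim1,\qquad \|\nabla H\|\lesssim\sqrt\Lambda,\qquad\|\nabla^2H\|\lesssim\Lambda .
$$

*On the ball $\|x\|\le1/\delta$ we have $\psi\lesssim1$, and both $H$ and the oracle's answers vanish.*

**(b)** *For each realization of $H$, the oracle returns unbiased estimates of $H(x)$ and $\nabla H(x)$, with variances $\lesssim S^2/\Lambda^2$ and $\lesssim S^2$, respectively.*

**(c)** *Suppose a method knows $\psi$ and makes at most $\frac{\Lambda}{10\delta^2}\big(1+\frac{S^2}{\delta^2}\big)$ calls. Then its output satisfies $\|\nabla(\psi+H)(x)\|\ge2\delta$ with probability at least $4/5$.*

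*Proof.* Set $T=\lceil\Lambda/\delta^2\rceil$, $\pi=\delta^2/(\delta^2+S^2)$, and $N=\lfloor T/(10\pi)\rfloor$.

**1. The chain.** Fix a smooth nondecreasing $\phi\ge0$ with $\phi'\ge1$ on $[-1,1]$ and $\phi'=0$ outside $[-2,2]$. For $t\in\mathbb R^T$, with $t_0=1$, let

$$
\chi(a,b)=-\theta(a)\phi(b)+\theta(-a)\phi(-b),\qquad \Gamma_i(t)=\sum_{l=1}^{\min(i,T)}\chi(t_{l-1},t_l),\qquad\Gamma=\Gamma_T .
$$

Both partial derivatives of $\chi$ are nonpositive, and $\partial_b\chi\le-1$ if $|a|\ge1$ and $|b|\le1$. Both $\chi$ and $\nabla\chi$ vanish when $|a|\le1/2$. Each $\partial_i\Gamma$ is bounded and vanishes when $|t_i|\ge2$, and $\nabla^2\Gamma$ is tridiagonal with bounded entries. Therefore

$$
|\Gamma|+|\langle\nabla\Gamma(t),t\rangle|\lesssim T,\qquad\|\nabla\Gamma\|\lesssim\sqrt T,\qquad\|\nabla^2\Gamma\|\lesssim1 .\tag{6}
$$

Let $r=c_1T$, where the absolute constant $c_1\ge2$ is chosen in the next step. Take $n\ge T+160(N+1)Tr^2$, and let $U=[U_1,\dots,U_T]$ be a uniformly random orthonormal frame in $\mathbb R^n$. Define

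$$
\omega(y)=1-\theta\Big(\frac{\|y\|}{2r}\Big),\quad \mathcal H_i(y)=\omega(y)\Gamma_i(U^\top y),\quad\mathcal H=\mathcal H_T,\quad\Psi(y)=\sqrt{r^2+\|y\|^2}.
$$

We have $\|\nabla\omega\|\lesssim1/r$ and $\|\nabla^2\omega\|\lesssim1/r^2$. So (6) gives $|\mathcal H|\lesssim T$, $\|\nabla\mathcal H\|\lesssim\sqrt T$, and $\|\nabla^2\mathcal H\|\lesssim1$.

**2. Stationary points.** Write $t=U^\top y$. We claim that

$$
\|\nabla(\Psi+\mathcal H)(y)\|\ge\tfrac12\quad\text{whenever }\ \|y\|\ge r\ \text{ or }\ |t_T|<1 .\tag{7}
$$

If $\|y\|\ge r$, the radial derivative of $\Psi$ is at least $1/\sqrt2$. By (6), that of $\mathcal H$ has absolute value $\lesssim T/r$, and we choose $c_1$ to make it at most $1/5$.

If $\|y\|<r$ and $|t_T|<1$, let $i\ge1$ be the first index with $|t_i|<1$. Then $\partial_i\Gamma(t)\le-1$, and $\omega=1$ near $y$. The derivative of $\Psi+\mathcal H$ along $U_i$ is at most $1/r-1\le-1/2$. This proves (7).

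**3. The oracle.** At a query $y$, let $i$ be the largest index in $\{0,\dots,T\}$ with $|t_i|>1/2$. Draw a fresh Bernoulli variable $\xi$ with mean $\pi$. Return the value and gradient at $y$ of

$$
\mathcal H_i+\frac\xi\pi(\mathcal H_{i+1}-\mathcal H_i).\tag{8}
$$

The functions $\mathcal H_{i+1}$ and $\mathcal H$ have the same value and gradient at $y$, so the answer is unbiased. The difference $\mathcal H_{i+1}-\mathcal H_i$ contains at most one link. Hence both variances are $\lesssim(1-\pi)/\pi=S^2/\delta^2$. For $\|y\|\ge2r$ the answer is zero.

**4. Information.** Consider a method with $N$ calls. Let $\xi_k$ be the variable drawn in call $k$, and put $m_k=\min\{T,\xi_1+\dots+\xi_k\}$. Define a modified run in which the index $i$ in call $k$ is maximized only over $\{0,\dots,m_{k-1}\}$. Denote its queries by $y^1,\dots,y^N$ and its output by $y^{N+1}$.

Condition on all $\xi_k$ and on the method's own randomness. By (8) and induction, $y^k$ is a function of $U_1,\dots,U_{m_{k-1}}$. Given these vectors, each later $U_l$ is uniform on the unit sphere of a subspace of dimension at least $n-T$. Chebyshev's inequality gives

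$$
\mathbb P\big[\|y^k\|\le2r,\ |\langle U_l,y^k\rangle|>\tfrac12\big]\le\frac{16r^2}{n-T}\qquad(l>m_{k-1}).
$$

With probability at least $9/10$, none of these at most $(N+1)T$ events occurs. In that case the modified and true runs coincide, by induction on $k$. Moreover, $\mathbb P[m_N=T]\le N\pi/T\le1/10$. So with probability at least $4/5$ the true output has $\|y\|>2r$ or $|t_T|\le1/2$, and (7) applies.

**5. Scaling.** Put $\ell=\delta/\Lambda$, so that $1/\delta\le\ell T\le2/\delta$. Fix $\bar x$ with $\|\bar x\|=2\ell r+1/\delta$, and set

$$
\psi(x)=4\delta\ell\,\Psi\Big(\frac{x-\bar x}\ell\Big),\qquad H(x)=4\delta\ell\,\mathcal H\Big(\frac{x-\bar x}\ell\Big).
$$

Scale the oracle in the same way. Values, gradients, and Hessians are multiplied by $4\delta\ell$, $4\delta$, and $4\Lambda$, respectively. We have $\|\nabla\Psi\|\le1$ and $\|\nabla^2\Psi\|\le1/r$. The ball $\|x\|\le1/\delta$ is mapped into the shell $2r\le\|y\|\le2r+2T$. Parts (a), (b), and (c) now follow from Steps 1, 3, and 4. □

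## 3 The Lower Bound

We now place $H$ inside one level and use the other levels to magnify it. The Jacobian of level $i$ has norm at most one at the initial point, and it grows at most at unit rate. However, the earlier levels can move its argument by $P_i/\delta$ while $x$ moves by $1/\delta$. This gives the Jacobian room to grow to $\kappa_i$ before $x$ reaches the support of $H$.

Call a problem and its oracle *nearly admissible* if Assumptions 1 and 2 hold after the bounds $1$, $K_j$, and $\sigma$ are multiplied by a constant $\lambda\ge1$ depending only on $D$.

**Lemma 2.** *Fix $j$, and take $\psi$ and $H$ from Lemma 1 with $\Lambda=P_j^2Q_j$ and $S=\sigma P_jQ_j$. There is a nearly admissible problem with $X=\mathbb R^n$, $x^0=0$, and $F=\psi+H$, in which only level $j$ depends on $H$. Each call to that level can be answered with one call to the oracle for $H$.*

*Proof.* All intermediate variables have the form $(a,v)$, where $a\in\mathbb R$ and $v=(v',v'')\in\mathbb R^n\times\mathbb R$. Define

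$$
A_i(v)=\kappa_i\,\theta\Big(\frac{\delta\|v\|}{P_i}\Big)v,\qquad\tilde H(v')=\frac1{Q_j}H\Big(\frac{v'}{P_j}\Big).
$$

The map $v\mapsto\theta(\|v\|)v$ has first and second derivatives bounded independently of the dimension. By (2),

$$
\|\nabla A_i\|\lesssim\kappa_i\le K_i,\qquad\|\nabla^2A_i\|\lesssim\frac{\kappa_i\delta}{P_i}\le1 .\tag{9}
$$

Also, $A_i$ vanishes near the origin, $\|A_i(v)\|\le\kappa_i\|v\|$, and $A_i(v)=\kappa_iv$ when $\|v\|\ge P_i/\delta$. Let

$$
\Phi_i(a,v)=\big(a,A_i(v)\big)\quad(i\ne j),\qquad\Phi_j(a,v)=\big(a,\ A_j(v)+(0,\tilde H(v'))\big).
$$

The levels are the maps $\Phi_i$, with two changes. The first is preceded by $x\mapsto(\psi(x),(x,0))$, and the last is followed by $(a,v)\mapsto a+v''$.

If $\|x\|\ge1/\delta$, the input of every $\Phi_i$ has $v'=P_ix$, so every $A_i$ acts linearly. The final value of $v''$ is then $Q_j\tilde H(P_jx)=H(x)$. If $\|x\|<1/\delta$, the input of $\Phi_j$ has $\|v\|<P_j/\delta$, where $\tilde H$ vanishes. Then $v''$ stays equal to $0=H(x)$. Thus $F=\psi+H$ everywhere.

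By Lemma 1(a),

$$
\|\nabla\tilde H\|\lesssim\frac{\sqrt\Lambda}{P_jQ_j}\le1,\qquad\|\nabla^2\tilde H\|\lesssim\frac\Lambda{P_j^2Q_j}=1,\qquad F(0)-\inf F\lesssim1 .
$$

At $x=0$ all the vectors $v$ are zero, so the initial Jacobians have norm $\lesssim1$. Together with (9), this verifies Assumption 1 up to a constant.

The oracle evaluates every term exactly except $\tilde H$, for which it uses Lemma 1(b). The Jacobian variance is $\lesssim S^2/(P_jQ_j)^2=\sigma^2$. The value variance is $\lesssim S^2/(\Lambda Q_j)^2\le\sigma^2$. □

**Theorem 1.** *There are $c,\varepsilon_0>0$, depending only on $D$, with the following property. Let $K_1,\dots,K_D\in[1,\infty]$, $\sigma\ge0$, $0<\varepsilon\le\varepsilon_0$, and $1\le j\le D$. Suppose a method makes at most*

$$
c\Big(\frac{P_j^2Q_j}\varepsilon+\frac{\sigma^2P_j^4Q_j^3}{\varepsilon^2}\Big)
$$

*calls to level $j$. Then $\mathbb P[V>\varepsilon]\ge4/5$ on some unconstrained problem satisfying Assumptions 1 and 2. This holds even if all other levels are given to the method explicitly.*

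*Proof.* We first remove the constant $\lambda$ of Lemma 2. Put $\gamma_0=1$ and $\gamma_i=\gamma_{i-1}^2/\lambda$, and replace each level by

$$
u\mapsto\gamma_i\,g_i(u/\gamma_{i-1}).\tag{10}
$$

Values, Jacobians, and Lipschitz constants of Jacobians are multiplied by $\gamma_i$, $\gamma_i/\gamma_{i-1}$, and $\gamma_i/\gamma_{i-1}^2$, respectively. Each factor is at most $1/\lambda$. So Assumptions 1 and 2 hold exactly, and the objective becomes $F=\gamma_D(\psi+H)$.

Let $\varepsilon_0=\gamma_D^2$ and carry out the construction with $\delta=\sqrt\varepsilon/\gamma_D$. By (5), the stated budget is within that of Lemma 1(c) when $c$ is small enough. Hence the output satisfies $\|\nabla F(x)\|\ge2\sqrt\varepsilon$ with probability at least $4/5$. On this event,

$$
V(x,z)=\|z\|^2+\|z-\nabla F(x)\|^2\ge\tfrac12\|\nabla F(x)\|^2>\varepsilon .
$$

By averaging, the same probability bound holds for some fixed realization of $H$. □

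The noise in these problems is driven by independent Bernoulli variables, and its law depends only on the current query. The Jacobian error has rank at most one, so the theorem also holds when its variance is measured in the Frobenius norm.

## 4 A Matching Method

Level $j$ contributes $P_j^2Q_j$ to the curvature of $F$, and its Jacobian noise contributes $\sigma^2P_j^2Q_j^2$ to the variance of a gradient sample. Estimating $\nabla F$ afresh at each step pairs the largest curvature with the largest variance. To match Theorem 1, we must pair each curvature only with the noise of its own level. We do this by giving each level its own filter.

For a tuple $u=(u_0,\dots,u_{D-1})$, define a weighted norm and the backward vectors by

$$
|u|=\sum_{j=1}^D\frac{\|u_{j-1}\|}{P_j},\qquad\bar w_{D+1}(u)=1,\qquad\bar w_j(u)=\nabla g_j(u_{j-1})^\top\bar w_{j+1}(u).
$$

With $\bar u(x)=(\bar u_0(x),\dots,\bar u_{D-1}(x))$, the chain rule reads $\nabla F(x)=\bar w_1(\bar u(x))$.

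**Lemma 3.** *Suppose that $u_0^0=x^0$ and $\|u_j^0-g_j(u_{j-1}^0)\|\le1$ for $1\le j<D$. There are constants $\beta_0=1,\beta_1,\dots,\beta_{D-1}$, depending only on $D$, for which the closed balls $Y_j$ with centers $u_j^0$ and radii $\beta_jP_{j+1}/\delta$ have the following properties.*

**(a)** *We have $\|\nabla g_j\|\lesssim\kappa_j$ on $Y_{j-1}$ for all $j$, and $g_j(Y_{j-1})\subseteq Y_j$ for $j<D$.*

**(b)** *For $u,u'\in Y_0\times\dots\times Y_{D-1}$ and $x\in Y_0$,*

$$
\|\bar w_{j+1}(u)\|\lesssim Q_j,\qquad\|\bar w_j(u)-\bar w_j(u')\|\lesssim\frac L{P_j}|u-u'|,\tag{11}
$$

$$
|u-\bar u(x)|\lesssim\|u_0-x\|+\sum_{j=1}^{D-1}\frac{\|u_j-g_j(u_{j-1})\|}{P_{j+1}} .\tag{12}
$$

*In particular, $\nabla F$ is $CL$-Lipschitz on $Y_0$.*

*Proof.* The distances $e_j=\|u_j^0-\bar u_j(x^0)\|$ satisfy $e_0=0$ and $e_j\le1+e_{j-1}+e_{j-1}^2/2$. Hence $\|\nabla g_j(u_{j-1}^0)\|\le C_0$ for some $C_0\ge1$ depending only on $D$. On $Y_{j-1}$ we obtain

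$$
\|\nabla g_j\|\le\min\{K_j,\ C_0+\beta_{j-1}P_j/\delta\}\le(C_0+\beta_{j-1})\kappa_j .
$$

Part (a) follows with $\beta_j=1+(C_0+\beta_{j-1})\beta_{j-1}$.

The first bound in (11) follows from (a). For the second, change the factors of $\bar w_j$ one at a time. Changing factor $i\ge j$ contributes at most a constant times

$$
\frac{P_i}{P_j}\,\|u_{i-1}-u'_{i-1}\|\,Q_i\le\frac L{P_j}\cdot\frac{\|u_{i-1}-u'_{i-1}\|}{P_i}.
$$

To prove (12), divide the inequality

$$
\|u_j-\bar u_j(x)\|\le\|u_j-g_j(u_{j-1})\|+C\kappa_j\|u_{j-1}-\bar u_{j-1}(x)\|
$$

by $P_{j+1}=\kappa_jP_j$ and iterate. The last assertion follows from (12) with $u=\bar u(x')$, and (11) with $j=1$. □

The parameters of the method are

$$
N=\Big\lceil\frac L{\delta^2}\Big\rceil,\qquad h=\frac1{\delta N},\qquad\alpha_j=\frac{P_j^2Q_j}L,\qquad B=\max\Big\{1,\Big\lceil\frac{\sigma^2NM}{L^2}\Big\rceil\Big\},\qquad B_0=10DNB .
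$$

Since $P_j^2\le L$ for $j\le D$, and $L^2\le M$, they satisfy

$$
\frac1N\le h\le\frac\delta L,\qquad P_jh\le\frac1{\sqrt N}\quad(j\le D),\qquad\frac{\sigma^2}B\le\min\Big\{\frac1N,\frac{L\delta^2}M\Big\}.\tag{13}
$$

---

**Algorithm 1.** Throughout, $u_0^k=x^k$, $w_{D+1}^k=1$, and $z^k=w_1^k$. Every average uses fresh samples, drawn in the order shown.

**0.** For $j=1,\dots,D-1$, let $u_j^0$ be the average of $B_0$ value samples of $g_j$ at $u_{j-1}^0$. Form the balls $Y_j$. Then, for $j=D,\dots,1$, set $w_j^0=\bar J_j^\top w_{j+1}^0$, where $\bar J_j$ averages $B_0$ Jacobian samples at $u_{j-1}^0$.

For $k=0,\dots,N-1$, perform Steps 1–3.

**1.** Set

$$
d^k=\Pi_X(x^k-z^k)-x^k,\qquad x^{k+1}=x^k+\frac{h\,d^k}{\max\{\delta,\|d^k\|\}} .\tag{14}
$$

**2.** For $j=1,\dots,D-1$, let $\tilde J_j$ average $B$ Jacobian samples at independent uniform points of the segment $[u_{j-1}^k,u_{j-1}^{k+1}]$. Set

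$$
u_j^{k+1}=\Pi_{Y_j}\big(u_j^k+\tilde J_j(u_{j-1}^{k+1}-u_{j-1}^k)\big).\tag{15}
$$

**3.** For $j=D,\dots,1$, let $\bar J_j$ average $B$ Jacobian samples at $u_{j-1}^{k+1}$. Set

$$
w_j^{k+1}=(1-\alpha_j)w_j^k+\bar J_j^\top\big(w_{j+1}^{k+1}-(1-\alpha_j)w_{j+1}^k\big).\tag{16}
$$

**Output** $(x^R,z^R)$, where $R$ is independent and uniform on $\{0,\dots,N-1\}$.

---

Linear corrections of value estimates, as in (15), appear in [3, 13], and sampling of derivatives along a segment appears in [2, 9]. Recursion (16) has the form of the momentum estimator of [6], applied to the linear map $w\mapsto\bar J_j^\top w$. It therefore never needs the same sample at two points. Unlike NASA, the method uses mini-batches.

**Lemma 4.** *For any vectors $z^k$, the iterates (14) stay in $X\cap Y_0$, and*

$$
\frac1N\sum_{k=0}^{N-1}\sqrt{V(x^k,z^k)}\le C\delta+\frac2N\sum_{k=0}^{N-1}\|z^k-\nabla F(x^k)\| .
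$$

*Proof.* Since $h\le\delta$, each iterate is a convex combination of feasible points. Each step has length at most $h$, and $Nh=1/\delta$, so the iterates lie in $Y_0$. Lemma 3, applied with the exact centers $\bar u_j(x^0)$, shows that $\nabla F$ is $CL$-Lipschitz there.

The projection satisfies $\langle z^k,d^k\rangle\le-\|d^k\|^2$. Since $t^2/\max\{\delta,t\}\ge t-\delta$ for $t\ge0$, we get

$$
F(x^{k+1})\le F(x^k)-h(\|d^k\|-\delta)+h\|z^k-\nabla F(x^k)\|+CLh^2 .
$$

Sum over $k$ and divide by $Nh=1/\delta$. The claim follows from the bound on the initial gap, $Lh\le\delta$, and $\sqrt{V(x^k,z^k)}\le\|d^k\|+\|z^k-\nabla F(x^k)\|$. □

By (13), $\sigma^2/B_0\le h^2/(10D)$. Chebyshev's inequality shows that, with probability at least $9/10$,

$$
\|u_j^0-g_j(u_{j-1}^0)\|\le h\qquad(1\le j<D).\tag{17}
$$

In the next two lemmas we condition on the initial value samples and assume (17), so Lemma 3 applies. Let $\mathcal F_k$ be the history before iteration $k$.

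We use the following fact repeatedly. If a vector $v$ is fixed before a batch of size $B$ is drawn, then the averaged Jacobian error applied to $v$ is an average of martingale differences. Its conditional second moment is at most $\sigma^2\|v\|^2/B$. The same holds for the transposed error.

**Lemma 5.** *Let $\Delta_j^k=u_j^{k+1}-u_j^k$. For all iterations and $0\le j<D$,*

$$
\mathbb E\big[\|\Delta_j^k\|^2\mid\mathcal F_k\big]\lesssim P_{j+1}^2h^2,\qquad\mathbb E\,|u^k-\bar u(x^k)|^2\lesssim h^2 .
$$

*Proof.* **1.** Fix $k$, omit it from the increments, and condition on $\mathcal F_k$. Let $E_j$ be the difference between $\tilde J_j$ and the average of the exact Jacobians at the sampled points. Put $\eta_j=\|E_j\Delta_{j-1}\|/\|\Delta_{j-1}\|$, with $0/0=0$. By (13), the second moment of $\eta_j$ is at most $1/N$, conditionally on everything before its batch.

Define $\zeta_j\ge0$ by $1+\zeta_j=\prod_{i=1}^j(1+\eta_i)$. Then $\zeta_0=0$ and $\zeta_j=\zeta_{j-1}+\eta_j(1+\zeta_{j-1})$, so $\|\zeta_j\|_{L^2}\lesssim N^{-1/2}$. The projection in (15) is nonexpansive and fixes $u_j^k$. Hence $\|\Delta_j\|\lesssim\kappa_j(1+\eta_j)\|\Delta_{j-1}\|$. Since $\|\Delta_0\|\le h$,

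$$
\|\Delta_j\|\lesssim P_{j+1}h(1+\zeta_j).\tag{18}
$$

This proves the first estimate.

**2.** Consider the error

$$
\mu_j=\tilde J_j\Delta_{j-1}-\big(g_j(u_{j-1}^{k+1})-g_j(u_{j-1}^k)\big).
$$

It has mean zero given the history before its batch, because the sampled points are uniform on the segment. Two exact Jacobians on that segment differ by at most $\min\{\|\Delta_{j-1}\|,C\kappa_j\}$. Thus

$$
\|\mu_j\|\le\min\{\|\Delta_{j-1}\|,C\kappa_j\}\,\|\Delta_{j-1}\|+\eta_j\|\Delta_{j-1}\| .
$$

When $\zeta_{j-1}\le1$, the first term is $\lesssim(P_jh)^2\le P_jh/\sqrt N$, by (18) and (13). When $\zeta_{j-1}>1$, it is $\lesssim\kappa_jP_jh\,\zeta_{j-1}$. The second term has $L^2$ norm $\lesssim P_jh/\sqrt N$. Altogether, $\mathbb E[\|\mu_j\|^2\mid\mathcal F_k]\lesssim P_{j+1}^2h^2/N$.

**3.** Let $\rho_j^k=u_j^k-g_j(u_{j-1}^k)$. Since $g_j(u_{j-1}^{k+1})\in Y_j$, we have $\|\rho_j^{k+1}\|\le\|\rho_j^k+\mu_j\|$. Therefore

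$$
\mathbb E\|\rho_j^{k+1}\|^2\le\mathbb E\|\rho_j^k\|^2+CP_{j+1}^2h^2/N .
$$

With (17), this gives $\|\rho_j^k\|_{L^2}\lesssim P_{j+1}h$ for $k\le N$. Now apply (12). □

**Lemma 6.** *For $1\le j\le D+1$ and $0\le k\le N$, we have $\|w_j^k-\bar w_j(u^k)\|_{L^2}\lesssim\delta/P_j$.*

*Proof.* We use downward induction on $j$. The case $j=D+1$ is trivial. Assume the claim for $j+1$. Together with (11), Lemma 5, and $Lh\le\delta$, it yields

$$
\|w_{j+1}^k\|_{L^2}\lesssim Q_j,\qquad\|w_{j+1}^{k+1}-w_{j+1}^k\|_{L^2}\lesssim\frac\delta{P_{j+1}}\le\frac\delta{P_j}.\tag{19}
$$

Write $\alpha=\alpha_j$, $W^k=\nabla g_j(u_{j-1}^k)$, and $e^k=w_j^k-(W^k)^\top w_{j+1}^k$. Recursion (16) becomes

$$
e^{k+1}=(1-\alpha)(e^k+a^k)+\nu^k,
$$

where

$$
a^k=(W^k-W^{k+1})^\top w_{j+1}^k,\qquad\nu^k=(\bar J_j-W^{k+1})^\top\big(w_{j+1}^{k+1}-w_{j+1}^k+\alpha w_{j+1}^k\big).
$$

The vectors $\nu^k$ are martingale differences, hence orthogonal in $L^2$. Unrolling the recursion gives

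$$
\|e^k\|_{L^2}\le\|e^0\|_{L^2}+\frac1\alpha\max_l\|a^l\|_{L^2}+\frac1{\sqrt\alpha}\max_l\|\nu^l\|_{L^2}.
$$

We bound the three terms in turn. By (13) and (19),

$$
\|e^0\|_{L^2}^2\lesssim\frac{\sigma^2Q_j^2}{NB}\le\frac{\delta^4Q_j^2}M\le\frac{\delta^2}{P_j^2}.
$$

Next, $\|a^l\|\le\|\Delta_{j-1}^l\|\,\|w_{j+1}^l\|$, and $w_{j+1}^l$ is $\mathcal F_l$-measurable. The conditional estimate in Lemma 5 gives

$$
\frac1\alpha\|a^l\|_{L^2}\lesssim\frac{P_jhQ_j}\alpha=\frac{Lh}{P_j}\le\frac\delta{P_j}.
$$

Finally, by (13) and (19),

$$
\frac1\alpha\|\nu^l\|_{L^2}^2\lesssim\frac{L\delta^2}M\Big(\frac{\delta^2}{\alpha P_j^2}+\alpha Q_j^2\Big)=\frac{\delta^2}{P_j^2}\Big(\frac{L^2\delta^2}{MP_j^2Q_j}+\frac{P_j^4Q_j^3}M\Big)\le\frac{2\delta^2}{P_j^2}.
$$

Thus $\|e^k\|_{L^2}\lesssim\delta/P_j$. To complete the induction, write

$$
w_j^k-\bar w_j(u^k)=e^k+(W^k)^\top\big(w_{j+1}^k-\bar w_{j+1}(u^k)\big),
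$$

and use $\|W^k\|\lesssim\kappa_j=P_{j+1}/P_j$. □

**Theorem 2.** *For all $K_1,\dots,K_D\in[1,\infty]$, $\sigma\ge0$, and $0<\varepsilon\le\varepsilon_0$,*

$$
\mathcal N(\varepsilon)\asymp\frac L\varepsilon+\frac{\sigma^2M}{\varepsilon^2}.
$$

*Algorithm 1, with $\delta$ a suitable constant multiple of $\sqrt\varepsilon$, attains this bound for every closed convex $X$.*

*Proof.* The lower bound is Theorem 1, maximized over $j$.

For the upper bound, condition on (17). Lemmas 5 and 6, together with (11), give

$$
\|z^k-\nabla F(x^k)\|_{L^2}\lesssim\delta+Lh\le2\delta .
$$

By Lemma 4, $\mathbb E\sqrt{V(x^R,z^R)}\le C_1\delta$ for some $C_1\ge1$ depending only on $D$. Take $\delta=\sqrt\varepsilon/(5C_1)$. By Markov's inequality, the unconditional probability of $V>\varepsilon$ is at most $1/10+1/5<1/3$. The number of calls is

$$
\lesssim NB\lesssim L/\delta^2+\sigma^2M/\delta^4,
$$

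and (5) completes the proof. □

If all $K_j$ are finite and $\varepsilon\le\min_jK_j^{-2}$, then $\kappa_j=K_j$. In this regime Lemma 3 does not need the bounds on the initial Jacobians. So Theorem 2 also describes the usual class of smooth Lipschitz compositions. At the other extreme, it gives the following exponents.

**Corollary 1.** *Suppose that each $K_j$ is $1$ or $\infty$, and let $q$ of them be infinite. Let $\varepsilon\le\varepsilon_0$.*

**(a)** *If $q=D$, then $\mathcal N(\varepsilon)\asymp\varepsilon^{-(3\cdot2^{D-1}-1)}$ for $\sigma=1$, and $\mathcal N(\varepsilon)\asymp\varepsilon^{-2^{D-1}}$ for $\sigma=0$.*

**(b)** *If $q<D$, let $j^*$ be the largest index with $K_{j^*}=1$, and let $p$ be the number of $i<j^*$ with $K_i=\infty$. Then $\mathcal N(\varepsilon)\asymp\varepsilon^{-(3\cdot2^q+2^p)/2}$ for $\sigma=1$, and $\mathcal N(\varepsilon)\asymp\varepsilon^{-(2^q+2^p)/2}$ for $\sigma=0$.*

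*Proof.* Let $t_j=2^{\#\{i<j\,:\,K_i=\infty\}}$. By (2), $P_j=\delta^{1-t_j}$ and $Q_j=\delta^{t_{j+1}-2^q}$. The exponents of $1/\delta$ in $P_j^2Q_j/\delta^2$ and $P_j^4Q_j^3/\delta^4$ are therefore

$$
\big(2^q+t_j,\ \ 3\cdot2^q+t_j\big)\ \text{ if }K_j=1,\qquad\big(2^q,\ \ 3\cdot2^q-2t_j\big)\ \text{ if }K_j=\infty .
$$

The maxima are attained at $j=1$ in case (a), and at $j=j^*$ in case (b). □

## 5 Two-Level Problems

In this section $D=2$, $\sigma=1$, and $\varepsilon$ is below a sufficiently small absolute constant. Theorem 2 reads

$$
\mathcal N(\varepsilon)\asymp\frac{\kappa_1^4+\kappa_2^3}{\varepsilon^2},\qquad\kappa_1=\min\{K_1,\varepsilon^{-1/2}\},\quad\kappa_2=\min\{K_2,\kappa_1\varepsilon^{-1/2}\}.
$$

We first show that the outer function of Example 2 is already as hard as any other. Assuming that the objective itself is smooth does not restore the rate $\varepsilon^{-2}$ either.

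**Proposition 1.** *Consider unconstrained problems satisfying Assumptions 1 and 2 with $K_2=\infty$ and $f(u)=u_1u_2$. Let the method know $f$ and the first component of $g$.*

**(a)** *Success with probability $2/3$ requires $\Omega(\varepsilon^{-7/2})$ calls if $K_1=1$, and $\Omega(\varepsilon^{-5})$ calls if $K_1=\infty$.*

**(b)** *If $F$ and $\nabla F$ are also required to be 1-Lipschitz, it requires $\Omega(\varepsilon^{-3})$ and $\Omega(\varepsilon^{-4})$ calls, respectively.*

*Proof.* Here $\kappa_2=\kappa_1/\delta$. Apply Lemma 1 with $S=\kappa_2$, taking $\Lambda=\kappa_2$ for (a) and $\Lambda=1$ for (b). Set $x^0=0$ and

$$
b(x)=1+\kappa_2\theta(\delta\|x\|),\qquad g(x)=\Big(b(x),\ \frac{\psi(x)}{b(x)}+\frac{H(x)}{1+\kappa_2}\Big).
$$

Since $b=1+\kappa_2$ wherever $H\ne0$, we have $F=\psi+H$.

The first component satisfies $\|\nabla b\|\lesssim\kappa_1$ and $\|\nabla^2b\|\lesssim\kappa_1\delta\le1$. A nonnegative function with bounded Hessian obeys $\|\nabla b\|^2\lesssim b$. As $b\ge1$, the first two derivatives of $1/b$ are bounded. They vanish outside the ball $\|x\|\le1/\delta$, and $\psi\lesssim1$ inside it. Hence the first two derivatives of $\psi/b$ are bounded. So are those of $H/(1+\kappa_2)$, because $\Lambda\le\kappa_2$.

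At the origin, $\nabla b=0$ and $\|\nabla f(g(0))\|=\|g(0)\|\lesssim1$. Both oracle variances are $\lesssim1$. The problem is therefore nearly admissible, and in case (b) the first two derivatives of $F$ are bounded.

Replacing $g$ by $g/\lambda$, for a large constant $\lambda$, enforces all the required bounds. It leaves $f$ unchanged and divides $F$ by $\lambda^2$. With $\delta=\lambda^2\sqrt\varepsilon$, Lemma 1(c) gives the lower bound $\Omega(\Lambda\kappa_2^2/\delta^4)$, as in Theorem 1. Finally, $\kappa_2=\delta^{-1}$ if $K_1=1$, and $\kappa_2=\delta^{-2}$ if $K_1=\infty$. □

We next show what is lost by averaging only the chain-rule product. A *product method* works in rounds. In each round it chooses a pair $(x,u)$. The oracle draws a gradient sample $s$ of $f$ at $u$, and then a sample $(G,J)$ of $g$ at $x$. The method observes only $G$ and $J^\top s$.

NASA is a product method for every choice of its parameters. So are its variants that batch, clip, or normalize these observations.

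**Theorem 3.** *Under Assumptions 1 and 2, the least number of rounds in which a product method can guarantee $\mathbb P[V\le\varepsilon]\ge2/3$ is of order*

$$
\frac{\kappa_1^4+\kappa_1^2\kappa_2^2+\kappa_2^3}{\varepsilon^2}.
$$

*The lower bound for the middle term uses an oracle in which $s$ and $G$ are exact, while the law of $J$ depends on both $x$ and $u$.*

*Proof.* **1.** Theorem 1 supplies the first and third terms of the lower bound. For the middle term, build the functions of Lemma 2 with $j=2$ and $\Lambda=\kappa_1^2$, but apply Lemma 1 with $S=\kappa_2$. These functions satisfy Assumption 1 up to a constant, since that verification did not involve $S$. The inner function does not depend on $H$.

In a round $(x,u)$ with $u=(a,v',v'')$, let $s$ and $G$ be exact. Call the oracle for $H$ at $v'/\kappa_1$. Let $\nu$ be the error of the resulting estimate of $\nabla\tilde H(v')$, padded with zeros in the coordinates $a$ and $v''$. With $e$ the unit vector of the coordinate $v''$, put

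$$
J=\nabla g(x)+\frac1{\kappa_2}\,e\,\nu^\top\nabla g(x).
$$

This sample is unbiased. Since $\mathbb E\|\nu\|^2\lesssim\kappa_2^2/\kappa_1^2$ and $\|\nabla g\|\lesssim\kappa_1$, its variance is $\lesssim1$.

If $\nu\ne0$, then $\|v'\|>\kappa_1/\delta$. The map $A_2$ is linear there, so $\langle e,\nabla f(u)\rangle=\kappa_2$. In all cases, therefore,

$$
J^\top s=\nabla g(x)^\top\big(\nabla f(u)+\nu\big).
$$

The right-hand side depends on $H$ only through the answer of its oracle. So each round can be simulated with one call to that oracle. The rescaling (10) multiplies each observation by a known constant. As in Theorem 1, we conclude that $\Omega(\Lambda S^2/\varepsilon^2)=\Omega(\kappa_1^2\kappa_2^2/\varepsilon^2)$ rounds are necessary.

**2.** For the upper bound, let $u_1^0$ average ten value samples at $x^0$. The hypothesis of Lemma 3 then holds with probability at least $9/10$, and we condition on it. Put $B'=\lceil(\kappa_1^2+\kappa_2^2)/\delta^2\rceil$.

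Run (14) with the following estimates. At $x^k$, average $B'$ value samples and project the average onto $Y_1$, obtaining $u$. Then let $z^k$ average $B'$ fresh products at $(x^k,u)$. We have $\|u-g(x^k)\|_{L^2}\le1/\sqrt{B'}$. The identity

$$
J^\top s-\nabla g(x^k)^\top\nabla f(u)=\big(J-\nabla g(x^k)\big)^\top s+\nabla g(x^k)^\top\big(s-\nabla f(u)\big)
$$

shows that each product has conditional mean $\nabla g(x^k)^\top\nabla f(u)$ and variance $\lesssim\kappa_1^2+\kappa_2^2$. Hence

$$
\|z^k-\nabla F(x^k)\|_{L^2}\lesssim\frac{\kappa_1+\kappa_2}{\sqrt{B'}}\lesssim\delta .
$$

We finish with Lemma 4, as in Theorem 2. The number of rounds is

$$
\lesssim NB'\lesssim(\kappa_1^2+\kappa_2)(\kappa_1^2+\kappa_2^2)/\varepsilon^2,
$$

which has the stated order. □

Assumption 1 of [8] allows the law of $J$ to depend on $u$, because it conditions on a history that includes $u^k$. Its conditional independence requirement holds in Step 1 because $s$ is exact. Algorithm 1 also tolerates such noise, so Theorems 2 and 3 compare methods on the same class of problems.

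For example, take $K_1=t^3$ and $K_2=t^4$, with $1\le t\le\varepsilon^{-1/6}$. Algorithm 1 uses $\mathcal O(t^{12}\varepsilon^{-2})$ samples, while every product method needs $\Omega(t^{14}\varepsilon^{-2})$. The ratio reaches $\varepsilon^{-1/3}$.

## 6 Concluding Remarks

The agreement between the single-level and nested rates in [8] depends on the Lipschitz continuity of the levels. Removing that assumption costs nothing for one level. For two levels it raises the optimal exponent from $2$ to $5$, and each further level roughly doubles it. When the levels are Lipschitz, the exponent $2$ is optimal, and filtering each level separately attains the best dependence on their constants.

These are worst-case statements for fixed depth. The hard problems have dimension growing with $1/\varepsilon$, and their stationary points lie at distance of order $\varepsilon^{-1/2}$ from the start. The larger exponents are therefore not claimed for a fixed bounded feasible set. We have not determined whether (4) can be attained without mini-batches at every depth, or whether Theorem 3 remains true when the noise of each level depends only on its own query.

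## References

[1] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 199, 2023.

[2] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, A. Sekhari, and K. Sridharan. Second-order information in non-convex stochastic optimization: power and limitations. arXiv:2006.13476.

[3] K. Balasubramanian, S. Ghadimi, and A. Nguyen. Stochastic multi-level composition optimization algorithms with level-independent convergence rates. *SIAM Journal on Optimization*, 32, 2022.

[4] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. arXiv:1710.11606.

[5] T. Chen, Y. Sun, and W. Yin. Solving stochastic compositional optimization is nearly as easy as solving stochastic optimization. arXiv:2008.10847.

[6] A. Cutkosky and F. Orabona. Momentum-based variance reduction in non-convex SGD. *NeurIPS*, 2019.

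[7] A. Fazla et al. Lower bounds and proximally anchored SGD for non-convex minimization under unbounded variance. Preprint, 2026 (cited from memory).

[8] S. Ghadimi, A. Ruszczyński, and M. Wang. A single time-scale stochastic approximation method for nested stochastic optimization. *SIAM Journal on Optimization*, 30(1):960–979, 2020. arXiv:1812.01094.

[9] H. Hassani, A. Karbasi, A. Mokhtari, and Z. Shen. Stochastic conditional gradient++. arXiv:1902.06992.

[10] W. Jiang, B. Wang, Y. Wang, L. Zhang, and T. Yang. Optimal algorithms for stochastic multi-level compositional optimization. arXiv:2202.07530.

[11] W. Jiang, R. Yan, S. Yang, Y. Wan, L. Zhang, and Z. Li. Optimal momentum methods for stochastic multilevel compositional optimization. arXiv:2610.01572.

[12] Y. Liu and S. Davanloo Tajbakhsh. Stochastic composition optimization of functions without Lipschitz continuous gradient. arXiv:2207.09364.

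[13] A. Ruszczyński. A stochastic subgradient method for nonsmooth nonconvex multi-level composition optimization. arXiv:2001.10669.

[14] M. Wang, E. X. Fang, and H. Liu. Stochastic compositional gradient descent: algorithms for minimizing compositions of expected-value functions. arXiv:1411.3803.

[15] J. Zhang and L. Xiao. Multi-level composite stochastic optimization via nested variance reduction. arXiv:1908.11468.

[16] Z. Zhang and G. Lan. Optimal algorithms for convex nested stochastic composite optimization. arXiv:2011.10076.
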